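# What the Next Trial Is Worth

Claude

*Autonomous unpublished manuscript*

### Exact Growth Exponents for Search on Exponentiated Gaussian Landscapes

**Abstract**

What is one more trial worth when the winners are very large? A searcher makes $n$ adaptive, noiseless trials of a stationary Gaussian field $X$ on $\mathbb R^m$ with covariance $e^{-|t|^\alpha}$, $0<\alpha<2$. She then commits to any location $\tau$ and is paid $e^{sX_\tau}$. For fixed $n$ and $s\to\infty$ we show that her optimal expected payoff is $e^{s^2/2}s^{\gamma_n}$ up to powers of $\log s$, and we find $\gamma_n$ for every $n$, $m$ and $\alpha$. For the exponential kernel the exponents form a staircase. Up to logarithms, the first $m$ trials each multiply the payoff by $s$, the next adds nothing, the next $m$ each multiply it by $\sqrt s$, the next adds nothing, and so on. Such idle trials occur exactly when $\alpha\ge1$. When the commitment must lie in a unit cube, we also find the leading term of the budget needed to earn any fixed fraction in $(0,1)$ of a prophet's expected payoff. For the exponential kernel it is $(m+1)\log_2\log s$.

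## 1 Introduction

Is the third experiment worth less than the second? One expects so, since the early trials should settle the large questions. On a landscape with sufficiently convex payoffs the expectation is wrong, and it fails in a periodic way.

Cotton (2026) studies a searcher who sees an incumbent, makes one more trial, and commits, on the exponential of an Ornstein–Uhlenbeck (OU) path. He reduces the model to a single payoff scale $s$ and works mainly at $s=1$. There, the right to commit between two tried positions adds about one percent, and dimensions beyond the second make no difference. Longer horizons are left open. We ask how the value grows with $s$, and how much of that growth each trial supplies.

Theorem 1 answers this for every fixed budget, every dimension $m$, and every powered-exponential kernel with $0<\alpha<2$. The $k$-th trial multiplies the value by $s^{g_k+o(1)}$, where $g_k$ solves a linear recursion. On the OU line the sequence is $1,0,\frac12,0,\frac14,0,\dots$. In the plane, with the same kernel, it is $1,1,0,\frac12,\frac12,0,\dots$. On the line with $\alpha=\frac12$ it is the Fibonacci sequence divided by powers of two.

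The reason is that weighting outcomes by their payoff plants a peak of height $s$ at a hidden location. A trial is then a noisy reading of the distance to that peak, and $m$ trials locate it to within $1/s$. To do better on an exponential landscape, the searcher must subtract two nearby readings so that most of the noise cancels. The first trial of each new cluster has no nearby reading to be compared with, and so serves only as a baseline.

The harder half of the theorem is that no policy does better. A searcher paid in expectation can stake her remaining trials on an unlikely guess, so it is not enough to bound how well she can usually locate the peak. We bound all such gambles at once.

Theorem 2 lets the budget grow and confines the commitment to a unit cube. It finds the number of trials needed to compete with a prophet who sees the whole landscape, with a sharp leading constant. We also compute the leading term of the three-shot value for the exponential kernel. Finally, we show that one further trial makes the interior option on the OU line worth a factor of at least $s^{1/2-o(1)}$.

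## 2 Related work

Callander (2011) studies trial and error on a Brownian landscape. Cotton (2026) introduces the exponentiated stationary problem and expresses terminal placement as a projection onto a set of feasible correlations. With one trial remaining, the knowledge gradient of Frazier, Powell and Dayanik (2009) is optimal. These papers do not give the value of longer horizons in this model.

Integrating Cotton's projection gives a Shtarkov integral (Shtarkov 1987). For a fixed convex feasible set this is the Wills functional (Vitale 1996; Mourtada 2023). Our feasible set is not convex in general, and the searcher builds it adaptively. The change of measure that plants a peak is standard in the study of Gaussian extremes; see Adler, Blanchet and Liu (2012). The peak width $s^{-2/\alpha}$ is that of Pickands (1969).

The closest localization result we know is due to Lecomte, Ódor and Thiran (2022). They find a source on an $N$-node path from arrival times with Gaussian edge delays, and show that order $\log\log N$ adaptive queries are necessary and sufficient at a fixed noise level. The doubly logarithmic order in Theorem 2 thus has a one-dimensional Markov precedent. Lan, Banerjee and Michailidis (2009) analyze a related multistage zoom for change points. We obtain the exponent at each budget and the leading constant of the critical budget. Our results hold in every dimension and for non-Markov fields, and our objective rewards rare successes.

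Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) approximate the extremum of a Brownian path; the latter use order $\log^2(1/\varepsilon)$ expected evaluations for accuracy $\varepsilon$. Wüthrich, Schölkopf and Krause (2021) bound regret when the domain is large relative to the budget. Those guarantees concern typical paths, whereas our value comes from exceptional ones.

The upper bound borrows three devices: local nondeterminism (Pitt 1978), tame geometry as a way to bound volumes (Yomdin and Comte 2004), and the log-determinant potential of Gaussian-process bandits (Srinivas et al. 2010). We are not aware of an earlier determination of the exponents.

## 3 The model: $n$ trials on an exponentiated field

Let $X$ be a continuous centered stationary Gaussian field on $\mathbb R^m$ with covariance
$$R(t)=e^{-|t|^\alpha},\qquad 0<\alpha<2 .$$
A policy tries distinct locations $t_1,\dots,t_n$ and then commits to $\tau$. Each choice is a measurable function of the values already seen. Randomizing or repeating a trial would gain nothing.

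The *multiplier* of a policy is $e^{-s^2/2}\,\mathbb E\,e^{sX_\tau}$, and $W_n(s)$ is its supremum over policies. Thus $W_0=1$. The three-shot problem is $n=2$, averaged over the incumbent's value.

Throughout, $s$ is large, $|K|$ denotes Lebesgue measure, and
$$H=\log s,\qquad h=s^{-2/\alpha},\qquad \Delta=H^{2/\alpha},\qquad Q=[0,1]^m .$$
Constants $C$ may change from line to line. They depend only on $m$ and $\alpha$ unless we say otherwise.

Let $\xi_k$ be the prediction error of trial $k$ divided by its conditional standard deviation $\sigma_k$. The $\xi_k$ are independent standard normals. Let $F_k(t)$ be the covariance of $X_t$ with $\xi_k$, computed with $t_1,\dots,t_k$ held fixed. It depends on $\xi_1,\dots,\xi_{k-1}$, and $F=(F_1,\dots,F_n)$ satisfies $|F(t)|\le1$.

Let $\mathbb P_t$ have density $e^{sX_t-s^2/2}$. Under $\mathbb P_t$ the field $X-sR(\cdot-t)$ has the original law of $X$, so a peak has been planted at $t$.

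**Lemma 1 (Search is localization).** Fix a rule for the trials. The best multiplier with a commitment in $T\subset\mathbb R^m$ is
$$(2\pi)^{-n/2}\int_{\mathbb R^n}\sup_{t\in T}e^{-|\xi-sF(t)|^2/2}\,d\xi. \tag{1}$$
If the trials determine a set $K\subset T$ with $|K|\le v$, this is at least $v^{-1}\int\mathbb P_t(t\in K)\,dt$.

*Proof.* Given the trials, $X_t$ is normal with mean $F(t)\cdot\xi$ and variance $1-|F(t)|^2$. Hence
$$\mathbb E[e^{sX_t}\mid\xi]=e^{s^2/2}\,e^{|\xi|^2/2-|\xi-sF(t)|^2/2}.$$
Maximizing over $t$ and integrating gives (1). The supremum over $T$ is at least $v^{-1}$ times the integral over $K$, and taking expectations gives the second claim. □

## 4 Three shots: a logarithm and a quarter disc

With one trial, $F$ ranges over $(0,1]$, so $W_1=1+s/\sqrt{2\pi}$. At $s=1$ this is the constant behind Cotton's below-median value. The second trial already separates the line from the plane.

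**Proposition 1 (Three-shot value).** For $\alpha=1$,
$$W_2(s)=\frac{s\log s}{\sqrt{2\pi}}+O(s)\quad(m=1),\qquad W_2(s)=\frac{s^2}{8}+O(s)\quad(m\ge2).$$

*Proof.* Let the two trials have correlation $\rho$, and let a candidate have correlations $x,y$ with them. Then $F=\big(x,(y-\rho x)/\sqrt{1-\rho^2}\big)$. The triangle inequality gives $y\ge\rho x$, so $sF$ lies in a quarter disc of radius $s$. By (1), $W_2\le s^2/8+O(s)$.

If $m\ge2$ and $0<\xi_1<s$, choose $\rho=\xi_1/s$. Candidates with $x=\rho$ have $y$ anywhere in $[\rho^2,1]$, so $F_2$ covers $[0,\sqrt{1-\rho^2}]$. The integrand of (1) equals one on the whole quarter disc, and $W_2\ge s^2/8$.

On the line, put the first trial at $0$ and the second to its right. Candidates $t\le0$ have $F_2=0$, and those with $x\le1/s$ have $sF\in[0,1]\times[0,s]$. Both groups contribute $O(s)$. For the others,
$$F_2=\frac{x\sqrt{1-\rho^2}}{\rho}\quad(x\le\rho),\qquad F_2=\frac{\rho(x^{-1}-x)}{\sqrt{1-\rho^2}}\quad(x\ge\rho).$$
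For every $\rho$ we have $|F_2'(x)|\le(1+x^2)/(x\sqrt{1-x^2})$. This bound integrates over $[1/s,1]$ to $\log s+O(1)$.

Put $G(x)=e^{-|\xi-sF|^2/2}$. Then $\sup G\le G(1/s)+\int_{1/s}^1(G')_+\,dx$, and
$$\int (G')_+\,d\xi_2\le s\,e^{-(\xi_1-sx)^2/2}\big(\sqrt{2\pi}\,|\xi_1-sx|+|F_2'(x)|\big).$$
Integrating in $\xi_1$ and $x$ gives the upper bound.

For the lower bound, when $4\le\xi_1\le s/4$ choose $\rho=(\xi_1+\sqrt{\xi_1})/s$. Use the candidate $x\le\rho$ with $sF_2=\xi_2$. The integral over $\xi_2$ is at least
$$\frac{\sqrt{1-\rho^2}}{\rho}\int_{|z|\le\sqrt{\xi_1}}e^{-z^2/2}dz\ \ge\ \sqrt{2\pi}\,\frac{s}{\xi_1}\Big(1-\frac{C}{\sqrt{\xi_1}}-\frac{C\xi_1}{s}\Big).$$
Integrate over $\xi_1$ and divide by $2\pi$. □

## 5 The value of each trial

Set
$$a=\max(1-\alpha,0),\qquad b=\tfrac12\min(\alpha,2-\alpha),$$
so that $a+b=1-\alpha/2$. Define the gains by
$$g_0=0,\qquad g_1=\dots=g_m=1,\qquad g_k=a\,g_{k-m}+b\,g_{k-m-1}\quad(k>m), \tag{2}$$
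and put $\gamma_n=g_1+\dots+g_n$.

**Theorem 1 (Growth exponents).** Fix $m,n\ge1$ and $0<\alpha<2$. There is $C=C(n,m,\alpha)$ such that, for all large $s$,
$$C^{-1}s^{\gamma_n}\ \le\ W_n(s)\ \le\ s^{\gamma_n}(\log s)^C .$$

Proposition 1 shows that logarithms cannot be dropped in general.

For $\alpha\ge1$, the gain $g_k$ is zero when $m+1$ divides $k$, and equals $(1-\alpha/2)^{\lfloor k/(m+1)\rfloor}$ otherwise. For $\alpha<1$ every $g_k$ with $k\ge1$ is positive. The change occurs at the end of the range $\alpha\le1$ in which $-\log R$ is a metric.

| $\alpha$ | $m$ | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ | $g_6$ | $\lim\gamma_n$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 1/2 | 0 | 1/4 | 0 | 2 |
| 1 | 2 | 1 | 1 | 0 | 1/2 | 1/2 | 0 | 4 |
| 1 | 3 | 1 | 1 | 1 | 0 | 1/2 | 1/2 | 6 |
| 3/2 | 2 | 1 | 1 | 0 | 1/4 | 1/4 | 0 | 8/3 |
| 1/2 | 1 | 1 | 1/2 | 2/4 | 3/8 | 5/16 | 8/32 | 4 |

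Table 1: The $k$-th trial multiplies the value by $s^{g_k+o(1)}$.

The proof uses a second sequence, which records the precision $s^{-e_k}$ of trial $k$:
$$e_k=0\quad(k\le0),\qquad e_k=1+a\,e_{k-m}+b\,e_{k-m-1}\quad(k\ge1).$$
By induction $e_k$ is nondecreasing and $g_k=e_k-e_{k-m}$. Thus $\gamma_n=e_{n-m+1}+\dots+e_n$.

Let $\lambda$ be the root in $(0,1)$ of
$$\lambda^{m+1}=a\lambda+b .$$
Both $2/\alpha-e_k$ and $\lambda^k$ solve the homogeneous recursion. Comparing them on $-m\le k\le0$ gives
$$\tfrac2\alpha\lambda^{k+m}\le\tfrac2\alpha-e_k\le\tfrac2\alpha\lambda^{k}\qquad(k\ge-m). \tag{3}$$

## 6 The rotating simplex

The policy that attains the exponent walks around the vertices of a shrinking simplex, subtracting each reading from the next.

**Proposition 2 (Localization).** There is $\bar\delta>0$ with the following property. Fix $\eta\in(0,1)$, let $s$ be large, and let $1\le n\le\sqrt H$. Given a center $c$, possibly chosen from earlier trials, $n$ further trials produce a set $K$ with
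$$|K|\le C_\eta s^{-\gamma_n},\qquad \operatorname{diam}K\le C_\eta s^{-e_{n+1-m}},$$
$$\mathbb P_t\big(|t-c|\le\bar\delta,\ t\notin K\big)\le\eta\quad\text{for every }t .$$
The constant $C_\eta$ does not depend on $n$.

*Proof.* Let $u_0,\dots,u_m$ be the vertices of a regular simplex on the unit sphere, indexed modulo $m+1$. We choose constants in the order $M,\bar\delta,A,B$, with $M,A,B$ large. Take $M\bar\delta\le\frac14$ so small that $\mu(r)=\alpha r^{\alpha-1}e^{-r^\alpha}$ is monotone on $(0,M\bar\delta]$. With $\kappa=2^{2/\alpha}$, put
$$\delta_0=\dots=\delta_m=\bar\delta,\qquad \delta_{k+m}=B\kappa^{n-k}s^{-e_k},\qquad A_k=A\,2^{n-k}\qquad(1\le k\le n).$$
The radii $\delta_k$ are nonincreasing for large $s$.

*The policy.* Trial $k$ is at $t_k=c_k+M\delta_ku_k$, where $c_1=\dots=c_m=c$. Write $w_j(t)=R(t-t_j)-R(t-t_{j-1})$, omitting all terms that involve $t_0$. Let $K_k$ consist of the points $t$ such that, for every $j\le k$,
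$$|t-c_j|\le\delta_j,\qquad |X_{t_j}-X_{t_{j-1}}-s\,w_j(t)|\le A_j\delta_{j-1}^{\alpha/2}. \tag{4}$$
For $k\ge m$, let $c_{k+1}$ be the lexicographically first point of $K_k$, or $c_k$ if $K_k$ is empty. Finally $K=K_n$.

*The readings are transverse.* Put $\mu_0=0$, and for $j\ge1$ put $\mu_j=\mu(M\delta_j)$ and $p_j=\mu_j/(\mu_j+\mu_{j-1})$. On the convex set $\bigcap_{i\le k}\{|t-c_i|\le\delta_i\}$, for $j\le k$,
$$\frac{\nabla w_j}{\mu_j+\mu_{j-1}}=p_ju_j-(1-p_j)u_{j-1}+O(1/M).$$
Among any $m$ consecutive indices, either all $p_j\ge\frac12$ or all $p_j\le\frac12$. This follows from the monotonicity of $\mu$, together with $p_1=1$ and $p_2=\dots=p_m=\frac12$.

In either case the $m$ vectors $p_ju_j-(1-p_j)u_{j-1}$ are independent. Indeed, if $x$ is orthogonal to all of them, the $m+1$ numbers $u_j\cdot x$ are nonnegative multiples of one of their number. They sum to zero, so they vanish and $x=0$. By compactness the inverse matrices are uniformly bounded. For large $M$, the last $m$ functions $w_j/(\mu_j+\mu_{j-1})$ therefore form a bi-Lipschitz map on the convex set, with uniform constants.

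*The sets shrink.* By (4), this map sends $K_k$ into a box whose side of index $j$ is at most
$$\frac{2A_j\delta_{j-1}^{\alpha/2}}{s(\mu_j+\mu_{j-1})}\le CA_js^{-1}\delta_j^{\,a}\delta_{j-1}^{\,b}\le CAB^{-\alpha/2}\,\delta_{j+m}.$$
The last step uses $\delta_j\le B\kappa^{n-j+m}s^{-e_{j-m}}$, the recursion for $e_j$, and $\kappa^{\alpha/2}=2$.

For large $B$ we get $\operatorname{diam}K_k\le\delta_{k+1}$ when $k\ge m$. If $n\ge m$, we also get $|K_n|\le\prod_{n-m<j\le n}\delta_{j+m}\le C_\eta s^{-\gamma_n}$. If $n<m$, use the map built from $w_1,\dots,w_m$, all of which are known in advance. Its last $m-n$ coordinates range over bounded intervals, so the volume bound still holds.

*The peak stays inside.* Under $\mathbb P_t$ let $Z=X-sR(\cdot-t)$. Dudley's entropy bound (Adler and Taylor 2007, Chapter 1) gives $\mathbb E_t\sup_{|x-t|\le r}|Z_x-Z_t|\le Cr^{\alpha/2}$ for $r\le1$. By Markov's inequality, outside an event of probability $C\sum_jA_j^{-1}\le\eta$,
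$$\sup_{|x-t|\le2M\bar\delta}|Z_x|\le A_1\bar\delta^{\alpha/2},\qquad \sup_{|x-t|\le2M\delta_{j-1}}|Z_x-Z_t|\le\tfrac12A_j\delta_{j-1}^{\alpha/2}\quad(2\le j\le n).$$
These conditions do not involve the policy. Suppose they hold and $|t-c|\le\bar\delta$. If $t\in K_{k-1}$, then $|t-c_k|\le\delta_k$, so $t_k$ and $t_{k-1}$ lie within $2M\delta_{k-1}$ of $t$. Then (4) holds for $j=k$. By induction $t\in K_n$. □

Lemma 1 with $\eta=\frac12$ now gives the lower bound of Theorem 1.

## 7 Why gambling does not help

By (1), the multiplier is roughly the volume of the set of histories that some peak location would explain. We first bound such volumes in a deterministic game.

A *question* of radius $\delta$ and slope $L$ is a pair $(\psi,U)$. Here $U$ is an open ball of radius $\delta$ with at most two closed balls removed. The function $\psi$ is affine, or a linear combination of two translates of $R$ centered outside $U$, and it is $L$-Lipschitz on $U$.

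A *questionnaire* has fixed radii $\delta_1\ge\dots\ge\delta_n$ and slopes $L_1,\dots,L_n$. It chooses its $k$-th question as an arbitrary function of the earlier answers $y_1,\dots,y_{k-1}$. A vector $y$ is *consistent* if some $t\in\bigcap_k U_k$ has $|y_k-\psi_k(t)|\le1$ for all $k$.

**Lemma 2 (Counting answers).** Every measurable set of consistent vectors has volume at most $C(\log S)^n e^{\Omega}$, where $C=C(n,m,\alpha)$, $S=3+\max_kL_k\delta_k$, and
$$\Omega=\int_0^\infty\min\big\{m,\ \#\{k:1/L_k<r\le\delta_k\}\big\}\,\frac{dr}{r}. \tag{5}$$

In words, question $k$ can resolve the scales between $1/L_k$ and $\delta_k$, and at most $m$ questions can profit from any one scale. The proof is in Appendix A.

The next lemma, proved in Appendix B, turns a policy into questions. The number $d_k$ records that the first $k$ trials came within about $s^{-d_k}$ of the peak, whether by skill or by luck.

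**Lemma 3 (From trials to questions).** Let $T$ be $\mathbb R^m$ or $Q$, let $s$ be large, and let $n\le\sqrt H$. The multiplier of a policy committing in $T$ is at most $1+H^{Cn}|Y|$ for some measurable $Y\subset\mathbb R^n$ with the following description.

There are $k_0\in\{0,\dots,n\}$ and $0=d_0\le d_1\le\dots\le d_n\le2/\alpha$, with $d_k=0$ for $k\le k_0$. Put
$$\hat e_k=1+a\,d_k+b\,d_{k-1}.$$
The coordinates $y_1,\dots,y_{k-1}$ determine $t_1,\dots,t_k$. These in turn determine a point $c_k$, a set $O_k$ equal to $\mathbb R^m$ less at most two closed balls, and a function $\psi_k$ that is $s^{\hat e_k}$-Lipschitz on $O_k$. For $k\le k_0$ we have $\psi_k=0$. Otherwise $\psi_k$ is a combination of two translates of $R$ centered outside $O_k$.

Every $y\in Y$ has a *witness* $t\in\bigcap_k O_k$, within distance $1$ of $T$, such that
$$|y_k-\psi_k(t)|\le1\quad(1\le k\le n),\qquad |t-c_k|<\Delta s^{-d_k}\quad(k>k_0).$$

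We will use one consequence repeatedly.

(∗) If the witness is confined to a cube of side $O(s^{-\hat e_k})$, then $y_k$, given the earlier coordinates, is confined to an interval of length $O(1)$.

It remains to optimize over the record of luck.

**Lemma 4 (No profitable gamble).** If $0=d_0\le d_1\le\dots\le d_n\le2/\alpha$, then
$$N(d):=\int\min\big\{m,\#\{k:d_k\le x<\hat e_k\}\big\}\,dx\ \le\ \gamma_n .$$

*Proof.* Both $d_k$ and $\hat e_k$ are nondecreasing, so the indices counted at $x$ are consecutive. Counting only the last $m$ of them gives
$$N(d)=\sum_{k=1}^n\big(\min(\hat e_k,d_{k+m})-d_k\big)_+,$$
where $d_j=\infty$ for $j>n$.

Suppose $k$ is the first index with $\hat e_k<d_k$. Lower $d_k,\dots,d_n$ by a common amount until $\hat e_k=d_k$. The new $d_k$ equals $(1+bd_{k-1})/(1-a)$, which is at least $d_{k-1}$ because $d_{k-1}\le2/\alpha$. Terms of index $j<k$ do not change, since $j+m\ge k$ still implies $d_{j+m}\ge\hat e_k\ge\hat e_j$. Terms of index $j\ge k$ do not decrease, since $a+b<1$. Repeating this step, we may assume $\hat e_k\ge d_k$ for all $k$ and drop the positive parts.

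Put $\theta_k=g_{n+1-k}\in[0,1]$, so that $\theta_{n+1}=0$ and $\theta_k=1$ for $n-m<k\le n$. Then
$$N(d)\le\sum_{k=1}^n(\theta_k\hat e_k-d_k)+\sum_{k=1}^{n-m}(1-\theta_k)d_{k+m}.$$
The right side is affine in $d$, with constant term $\sum_k\theta_k=\gamma_n$. For $k>m$ the coefficient of $d_k$ is $a\theta_k+b\theta_{k+1}-\theta_{k-m}$, which vanishes by (2). For $k\le m$ it is $a\theta_k+b\theta_{k+1}-1<0$. □

*Proof of the upper bound in Theorem 1.* Take $Y$ from Lemma 3 and fix its first $k_0$ coordinates, which lie in $[-1,1]$. The remaining coordinates are consistent answers to a questionnaire with radii $\Delta s^{-d_k}$ and slopes $s^{\hat e_k}$. Substituting $r=s^{-x}$ in (5) gives $\Omega\le HN(d)+n\log\Delta$. Lemmas 2 and 4 give $|Y|\le H^Cs^{\gamma_n}$, with $C$ depending on $n$. □

## 8 Catching up with a prophet

On all of $\mathbb R^m$ a prophet's payoff is infinite, so we confine the commitment to $Q$. Trials may still be placed anywhere. Write $\Pi=\mathbb E\max_Qe^{sX}$, and let $n_\theta(s)$ be the least number of trials with which some policy earns at least $\theta\Pi$.

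**Theorem 2 (Critical budget).** Fix $m\ge1$, $0<\alpha<2$ and $0<\theta<1$. There is $C=C(\theta,m,\alpha)$ such that, for all large $s$,
$$\frac{\log\log s-2\log\log\log s}{\log(1/\lambda)}-C\ \le\ n_\theta(s)\ \le\ \frac{\log\log s}{\log(1/\lambda)}+C .$$
In particular $n_\theta(s)\sim(m+1)\log_2\log s$ when $\alpha=1$.

*Proof. Sufficiency.* First try a fixed $\bar\delta/2$-net of $Q$, and let $c$ be the point with the highest reading. Under $\mathbb P_t$, uniformly in $t\in Q$, we have $|t-c|\le\bar\delta$ with probability tending to one.

Next apply Proposition 2 with $\lceil\log H/\log(1/\lambda)\rceil+m$ trials. By (3), the resulting set has $\operatorname{diam}K\le C_\eta h$. Also $\mathbb P_t(t\notin K)\le2\eta$ for $t\in Q$. Lemma 1, applied to $K\cap Q$ with $\eta=\frac14$, gives
$$\Pi\ge C^{-1}e^{s^2/2}h^{-m}. \tag{6}$$

Tile $Q$ by $J^m$ cubes of side $1/J$, where $J=\lceil1/h\rceil$. For an integer $\nu$, let $\Gamma$ be the grid of mesh $1/(J\nu)$ in $Q$. Try the points of $\Gamma\cap K$, whose number is bounded in terms of $\eta$ and $\nu$. Commit to the best of them, or anywhere in $Q$ if there are none. Then
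$$\max_Qe^{sX}-e^{sX_\tau}\le\Big(\max_Qe^{sX}-\max_\Gamma e^{sX}\Big)+\sum_{t\in \Gamma}e^{sX_t}\mathbf 1\{t\notin K\}.$$
The sum has expectation at most $2\eta(\nu+1)^mJ^me^{s^2/2}$.

The bracket is at most the sum of the same differences over the tiles. Its expectation is therefore at most
$$J^me^{s^2/2}\,\mathbb E_0\Big[\max_Qe^{\Xi}-\max_{Q\cap\nu^{-1}\mathbb Z^m}e^{\Xi}\Big],\qquad \Xi(x)=s(X_{x/J}-X_0).$$
Under $\mathbb P_0$ the field $\Xi$ is Gaussian and vanishes at $0$. Its increment between $x$ and $x'$ has variance at most $2|x-x'|^\alpha$, and mean at most $\big||x|^\alpha-|x'|^\alpha\big|$ in absolute value.

By Dudley's bound and Gaussian concentration, $e^{\max\Xi}$ is bounded in $L^2$, and the oscillation of $\Xi$ at distance $\sqrt m/\nu$ tends to zero in $L^2$ as $\nu\to\infty$. Both statements are uniform in $s$. By Cauchy–Schwarz the last expectation tends to zero. Choosing $\nu$ large and then $\eta$ small, (6) makes the total loss less than $(1-\theta)\Pi$.

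*Necessity.* Let $n=\max(m,n_\theta(s))$, which is at most $C\log H$ by the first part. By (6) and Lemma 3 there is a set $Y$ with
$$|Y|\ge H^{-Cn}s^{2m/\alpha}, \tag{7}$$
whose witnesses lie in $[-1,2]^m$. Put $\hat e_0=0$. We claim that
$$|Y|\le C^ns^{m\hat e_n},\qquad |Y|\le H^{Cn}s^{2m/\alpha-(d_{k+m}-\hat e_k)}\quad(0\le k\le n-m), \tag{8}$$
where the second bound is asserted when $d:=d_{k+m}>\hat e_k$.

The first bound follows from (∗), on covering $[-1,2]^m$ by cubes of side $s^{-\hat e_n}$.

For the second, cover it by $Cs^{m\hat e_k}$ cubes of side $s^{-\hat e_k}$. For each cube, (∗) confines $(y_1,\dots,y_k)$ to a set of volume $C^k$. Fix the cube and these coordinates. After $y_{k+m-1}$, insert $m$ new coordinates $z_i$, constrained by $|z_i-t_i/h|\le1$, where $t_i$ here denotes the $i$-th coordinate of the witness. This does not decrease the volume. Since every $\hat e_j\le2/\alpha$, (∗) confines each later $y_j$ to a bounded interval once $z$ is known.

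What remains is $(y_{k+1},\dots,y_{k+m-1},z)$. These are consistent answers to $2m-1$ questions of slope $1/h$. The first $m-1$ have radius $\Delta s^{-\hat e_k}$ and are centered on the cube. The last $m$ have radius $\Delta s^{-d}$ and center $c_{k+m}$, which the earlier answers determine. For this questionnaire
$$\Omega=(m-1)(d-\hat e_k)H+m(2/\alpha-d)H+m\log\Delta .$$
Lemma 2 applies with a constant independent of $n$. Multiplying by the number of cubes proves (8).

Comparing (7) and (8), with $\zeta=Cn\log H/H$ for a suitable $C$, gives
$$\hat e_n\ge2/\alpha-\zeta,\qquad d_{k+m}\le\hat e_k+\zeta\quad(0\le k\le n-m).$$
Since $a+b=1-\alpha/2$, induction gives $d_j\le e_{j-m}+2\zeta/\alpha$ for $0\le j\le n$. Hence $\hat e_n\le e_n+2\zeta/\alpha$. By (3),
$$\lambda^n\le C\zeta\le C(\log H)^2/H .$$
Taking logarithms gives the lower bound. □

## 9 The price of two restrictions

**Corollary 1 (Fixed designs).** For fixed $n,m,\alpha$, the best multiplier among policies whose trial locations are chosen in advance is $s^{\min(n,m)+o(1)}$.

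*Proof.* The first $m$ trials in Proposition 2 are fixed, which gives the lower bound. Theorem 1 gives the upper bound $s^{n+o(1)}$.

For a fixed design, $c_n$ in Lemma 3 is fixed. If $k_0=n$ then $|Y|\le2^n$. Otherwise all witnesses lie in one ball of radius $\Delta s^{-d_n}$, and $\hat e_k\le1+d_n$ for every $k$. Cover the ball by $(C\Delta s)^m$ cubes of side $s^{-1-d_n}$ and apply (∗). □

Adaptivity thus begins to pay a power of $s$ at trial $m+1$ when $\alpha<1$, and at trial $m+2$ when $\alpha\ge1$.

On the OU line, the policy in Proposition 1 attains the leading term without committing between its trials. So the interior option stays small at three shots even for large $s$. At four shots it is essential.

**Corollary 2 (The interior option).** Let $m=\alpha=1$ and $n=3$. A policy that must commit either to a tried location or outside the interval spanned by its trials has multiplier at most $s(\log s)^C$. Without this restriction, $W_3(s)\ge C^{-1}s^{3/2}$.

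*Proof.* Commitments to tried locations contribute at most $W_0+W_1+W_2=O(s\log s)$. For commitments to the right of all trials, repeat the proof of Lemma 3 with that ray in place of $T$, moving witnesses only to the right. On the ray, the functions $\phi_k$ of Appendix B are $1$-Lipschitz, so each $\psi_k$ is $s$-Lipschitz.

If $k_0=3$ then $|Y|\le8$. Otherwise, once the first $k_0$ coordinates are fixed, all witnesses lie within $\Delta$ of $t_{k_0+1}$. Covering this range by intervals of length $1/s$ gives $|Y|\le Cs\Delta$. The left ray is symmetric. The last claim is Theorem 1. □

## 10 The rules in business terms

These rules are asymptotic. They apply to a risk-neutral searcher with exact readings and very convex payoffs. She should first use one trial per strategic dimension to locate the opportunity. She should then work in tight clusters and attend to the differences between neighboring trials.

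When $\alpha\ge1$, she should not price trials one at a time. The trial that opens a new cluster adds no power of $s$ to the value of committing now, yet each of the next $m$ trials does add one.

## 11 Discussion

The exponents rise to $2m/\alpha$ because a peak has width $s^{-2/\alpha}$ in each of $m$ directions. Recursion (2) says how fast a searcher can resolve that width. Up to logarithms, luck cannot speed her up.

The results concern expectations, which at large $s$ are carried by very rare landscapes. Theorem 2 does not say that $\log\log s$ trials find the maximum of a typical path.

We have not determined the exact power of $\log s$ in Theorem 1 beyond the cases of Section 4. Nor do we know whether the triple logarithm in Theorem 2 is needed. The optimal many-shot policy at $s=1$ remains open.

## A Proof of the counting lemma

We first treat the linear case and then reduce to it.

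**Lemma 5 (Linear questions).** Let $\delta_1\ge\dots\ge\delta_n>0$. Suppose $v_k,w_k\in\mathbb R^m$ satisfy $|v_k|\le L_k$, $|w_k|\le\delta_k$, and $|v_k\cdot w_j|\le1$ for $j>k$. With $\Omega$ as in (5),
$$\prod_{k=1}^n\max(1,|v_k\cdot w_k|)\le\sqrt{n!\,e^n}\;e^{\Omega}.$$

*Proof.* Put $I_k=\sum_{j\le k}v_jv_j^\top$ and $z_k=\delta_k^{-2}$. For $z>0$ let
$$q_k(z)=v_k^\top(z+I_{k-1})^{-1}v_k,\qquad \rho_k(z)=\operatorname{tr}I_k(z+I_k)^{-1}\in[0,m].$$
Since $w_k^\top(z_k+I_{k-1})w_k\le k$, Cauchy–Schwarz gives $\max(1,|v_k\cdot w_k|^2)\le k\,(1+q_k(z_k))$.

Now $1+q_k=\det(z+I_k)/\det(z+I_{k-1})$. Differentiating its logarithm in two ways gives
$$\rho_k-\rho_{k-1}=-z\frac{d}{dz}\log(1+q_k)\le\frac{q_k}{1+q_k}\le\min(1,L_k^2/z).$$
As $q_k\to0$ at infinity,
$$\sum_k\log(1+q_k(z_k))=\int_0^\infty\sum_{k:\,z_k\le z}(\rho_k-\rho_{k-1})\,\frac{dz}{z}.$$
The inner sum runs over an initial segment, so it telescopes to at most $m$. It is also at most
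$$\#\{k:z_k\le z<L_k^2\}+\sum_k\frac{L_k^2}{z}\,\mathbf 1\{z\ge L_k^2\}.$$
The last sum has integral $n$ against $dz/z$. Substituting $z=r^{-2}$ bounds the whole integral by $2\Omega+n$. □

The real field with the exponential function is o-minimal (Wilkie 1996). Questions are definable in this structure, with finitely many real parameters. We use three standard consequences, each uniform over the parameters of a fixed first-order formula (van den Dries 1998, Chapters 3, 6 and 7).

1. Definable subsets of the line have boundedly many components.
2. One can choose a point from each nonempty member of a definable family by a definable function.
3. A definable function on an open cube is $C^1$ off a closed null set. On each line it is continuous and monotone between boundedly many break points.

*Proof of Lemma 2.* Constants here may depend on $n$. We may assume that the set, call it $Y_n$, is Borel and has positive volume.

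*A regular tree.* Given $y_1,\dots,y_{k-1}$, the consistent values of $y_k$ lie in an interval of length $2S$. Working backward, sort the fibers of $Y_k$ over its first $k-1$ coordinates by their measure, discarding null fibers. Class $0$ holds measures in $(0,1]$. Class $\ell\in\{1,2,4,\dots\}$ holds measures in $(\ell,2\ell]$.

There are $O(\log S)$ classes. Let $\ell_k$ be the one carrying the most volume, and let $Y_{k-1}$ be the set of its base points. Then
$$|Y_n|\le C(\log S)^n\prod_k\max(1,\ell_k). \tag{9}$$

*A definable tree.* A history is a list of questions and answers. Let $\mathcal G_n$ be the set of complete histories that have the given radii and slopes and are consistent. Let $\mathcal G_{k-1}$ be the set of histories of length $k-1$ for which there exist a question and a closed interval of length $\beta_k\ell_k$ such that every answer in the interval leads into $\mathcal G_k$.

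Each $\mathcal G_k$ is defined by a fixed formula, with the radii, slopes and $\ell_j$ as parameters. Choose the constants $\beta_k>0$ in backward order, with $1/\beta_k$ a bound on the number of components of the set of answers leading into $\mathcal G_k$. Such a set of measure greater than $\ell_k$ contains a closed interval of length $\beta_k\ell_k$.

By backward induction, the history generated by any point of $Y_k$ belongs to $\mathcal G_k$. So the empty history belongs to $\mathcal G_0$.

Definable choice now gives functions of $\omega\in(0,1)^n$, drawn from a fixed definable family, as follows. The $k$-th question, including the center $c_k$ of its ball, depends only on $\omega_1,\dots,\omega_{k-1}$. Its answer is
$$y_k=y_k^0(\omega_1,\dots,\omega_{k-1})+\beta_k\ell_k\omega_k .$$
A point $t(\omega)$ makes all these answers consistent.

*A point of bounded derivative.* The functions $y_k-\psi_k(t)$ and the components of $(t-c_k)/\delta_k$ are bounded by one. By fact 3, their partial derivatives have $L^1$ norm at most $C$. Hence there is an $\omega$ near which they are all $C^1$, and at which all their partial derivatives are at most $C$ in absolute value. Since $c_1$ is constant, $t$ is differentiable there.

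Put $v_k=\nabla\psi_k(t(\omega))$ and $w_k=\partial t/\partial\omega_k$. The $k$-th question does not depend on $\omega_j$ for $j\ge k$, so
$$|v_k|\le L_k,\qquad|w_k|\le C\delta_k,\qquad|v_k\cdot w_j|\le C\ \ (j>k),\qquad|\beta_k\ell_k-v_k\cdot w_k|\le C .$$
Lemma 5, applied to $v_k$ and $w_k/C$, gives $\prod_k\max(1,\ell_k)\le Ce^\Omega$. Combine this with (9). □

## B Proof of the reduction lemma

*Truncation.* Let $E$ be the set of $\xi$ for which some $t\in T$ has $|\xi-sF(t)|<H$. Since $sF(t)\in[-s,s]^n$, the part of (1) outside $E$ is at most
$$e^{-H^2/4}\int e^{-\operatorname{dist}(\xi,[-s,s]^n)^2/4}\,d\xi\le e^{-H^2/4}(2s+4)^n\le1 .$$
So the multiplier is at most $1+|E|$.

*Local nondeterminism.* Let $r_k=\min(1,\min_{j<k}|t_k-t_j|)$. We claim that $\sigma_k^2\ge C^{-1}r_k^\alpha$.

The spectral density $f$ of $R$ is an isotropic stable density. It is positive, continuous, and asymptotic to a multiple of $|\omega|^{-m-\alpha}$ (Blumenthal and Getoor 1960). Take a smooth function $\chi(x)=\int e^{i\omega\cdot x}\hat\chi(\omega)\,d\omega$, supported in the open unit ball, with $\chi(0)=1$. For any real weights $\pi_j$,
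$$1=\int\Big(1-\sum_{j<k}\pi_je^{i\omega\cdot(t_j-t_k)}\Big)r_k^m\,\hat\chi(r_k\omega)\,d\omega .$$
By Cauchy–Schwarz,
$$1\le\operatorname{Var}\Big(X_{t_k}-\sum_{j<k}\pi_jX_{t_j}\Big)\int\frac{r_k^{2m}|\hat\chi(r_k\omega)|^2}{f(\omega)}\,d\omega .$$
The integral is at most $Cr_k^{-\alpha}$, which proves the claim.

*Differencing.* If $r_k<1$, let $t_k'$ be a nearest earlier trial, and set
$$o_k=\frac{X_{t_k}-X_{t_k'}}{r_k^{\alpha/2}},\qquad\phi_k(t)=\frac{R(t-t_k)-R(t-t_k')}{r_k^{\alpha/2}} .$$
If $r_k=1$, set $o_k=X_{t_k}$ and $\phi_k(t)=R(t-t_k)$.

In both cases $o_k=\beta\cdot\xi$ and $\phi_k=\beta\cdot F$ for a vector $\beta$ determined by $\xi_1,\dots,\xi_{k-1}$. It is supported on the first $k$ coordinates and has $|\beta|^2\le2$. Its $k$-th coordinate is $\sigma_kr_k^{-\alpha/2}\ge C^{-1}$.

Put $y_k=o_k/(3H)$. The map $\xi\mapsto y$ is a triangular bijection. By Fubini, $|E|$ is at most $(CH)^n$ times the volume of its image.

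*Witnesses.* For $\xi\in E$, some $t\in T$ has $|o_k-s\phi_k(t)|\le\sqrt2H$ for all $k$. The $n$ balls of radius $h$ around the trials cannot cover a segment of length $3nh$. So we may move $t$ by at most $3nh<1$ to make it farther than $h$ from every trial.

By Cauchy–Schwarz, $|\phi_k(t)-\phi_k(\tilde t)|\le2|t-\tilde t|^{\alpha/2}$. The move therefore changes $s\phi_k$ by at most $6n$. Afterwards $|o_k-s\phi_k(t)|\le2H$.

*Classes.* Put $D_k=\min_{j\le k}|t-t_j|$. Let $\delta_k=s^{-d_k}$ be the power of two with $\delta_k/2<\min(1,D_k)\le\delta_k$, and put $\delta_0=1$. Let $k_0$ count the indices with $D_k\ge\Delta$. Let $c_k$ be a trial attaining $D_k$.

Sort the vectors $y$ by the values of $k_0$, the $\delta_k$, and the indices of the $c_k$ that their witnesses can produce. There are at most $H^{Cn}$ classes. Each is a projection of a Borel set and hence measurable. Let $Y$ be the largest.

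For $k\le k_0$, the decay of $R$ and $\nabla R$ gives $|s\phi_k(t)|\le1$. Then $|y_k|\le1$, and we take $\psi_k=0$. For $k>k_0$, take $\psi_k=s\phi_k/(3H)$. In both cases let
$$O_k=\{t:\ |t-t_k|>\delta_k/2,\ \ |t-t_k'|>\delta_{k-1}/2\},$$
omitting the second condition if $r_k=1$. The witness lies in $O_k$, and it satisfies $|t-c_k|<\Delta\delta_k$ for $k>k_0$.

*Slopes.* It remains to show that $\phi_k$ is $C\delta_k^{-a}\delta_{k-1}^{-b}$-Lipschitz on $O_k$. The factor $3H$ then absorbs $C$.

Let $\varrho\le1$. On $\{|x|\ge\varrho\}$, the function $R$ is $C\varrho^{-a}$-Lipschitz and $\nabla R$ is $C\varrho^{\alpha-2}$-Lipschitz. Both bounds follow by differentiating in the radius and using $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x|$. For $\alpha>1$, the second bound and $|\nabla R(x)|\le\alpha|x|^{\alpha-1}$ show that $\nabla R$ is Hölder of order $\alpha-1$. There are four cases.

- If $r_k=1$, the first bound gives $C\delta_k^{-a}$.
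- If $r_k\le\delta_{k-1}/4$, write the numerator of $\phi_k$ as an integral of $\nabla R$ along the segment joining the two trials. This segment stays at distance at least $\delta_{k-1}/4$ from $O_k$. The Lipschitz constant is at most $C\delta_{k-1}^{\alpha-2}r_k^{1-\alpha/2}\le C\delta_{k-1}^{-a-b}$.
- If $\delta_{k-1}/4<r_k<1$ and $\alpha\le1$, the first bound gives $C\delta_k^{-a}r_k^{-\alpha/2}$.
- If $\delta_{k-1}/4<r_k<1$ and $\alpha>1$, the Hölder bound gives $Cr_k^{\alpha/2-1}$.

Each of these is at most $C\delta_k^{-a}\delta_{k-1}^{-b}$. □
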